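\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\md}{md}
\newcommand{\R}{\mathbb{R}}
\newcommand{\domx}{\mathcal{X}}
\newcommand{\domy}{\mathcal{Y}}
\newcommand{\hatx}{\widehat{\mathcal{X}}}
\newcommand{\haty}{\widehat{\mathcal{Y}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem*{thma}{Theorem A}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Alpha shapes for general kernels\\ and lower curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carlsson and DePaul \cite{cd} showed that the super-level sets of a cosine similarity density estimator on the sphere are homotopy equivalent to the smaller super-level sets of its $c$-transform. We give a necessary and sufficient condition for a kernel to have this property. It is a single inequality on triples of points, and it applies to smooth kernels on manifolds and to radial kernels on Riemannian manifolds and Alexandrov spaces. Whenever it holds, the equivalence improves to a strong deformation retraction. It follows that the homotopy equivalence of \cite{cd} holds on a complete Riemannian manifold of dimension at least two exactly when the exponent and the sectional curvature are both at least $1$, and that its Gaussian version holds exactly when the sectional curvature is nonnegative. As applications we treat von Mises--Fisher and Student kernels, shape spaces, and densities that have no transport map.
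\end{abstract}

\section{Introduction}

Suppose that a point cloud $\{x_i\}_{i=1}^N$ lies in a space $M$, and that similarity between points is measured by a kernel $K:M\times M\to[0,1]$ with $K(x,x)=1$. Weights $a_i>0$ then determine the density estimator
\begin{equation}
\label{eq:introkde}
f(x)=\sum_i a_iK(x,x_i).
\end{equation}
In topological data analysis, the shape of the data at level $a$ is described by the first of the two sets
\begin{equation}
\label{eq:sets}
\domx(a)=\{x: f(x)\geq e^a\},\qquad
\domy(a)=\{y: f(z)\geq e^aK(z,y)\text{ for all }z\}.
\end{equation}
The second consists of the centers of those kernels of height $e^a$ that fit under the graph of $f$. It is a super-level set of the $c$-transform of $\psi=\log f$ for the cost $c=-\log K$, and is a continuous version of an alpha shape. Taking $z=y$ shows that $\domy(a)\subset\domx(a)$. The smaller set can be far cheaper to triangulate, so one would like to know that it has the same topology.

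E.~Carlsson and J.~Carlsson \cite{cc24} proved that the inclusion is a homotopy equivalence for Gaussian kernels on $\R^d$. The main theorem of Carlsson and DePaul \cite{cd} concerns the kernel $\max(x\cdot y,0)^t$ on $S^{d-1}$, with $t>1$. It says that $\psi$ is $c$-convex with an explicit transport map $T$, that the inclusion is a homotopy equivalence with inverse $T$, and that $\domy(a)$ does not change when the sphere is embedded in a larger one. A third case, the Kullback--Leibler cost on the simplex, was treated in \cite{cc26}. In related work, Zhang \cite{zhang} showed, under definiteness and smoothness assumptions, that polarity preserves the homotopy type of the sublevel sets of a ratio of homogeneous convex functions, and gave a Fenchel analogue for differences of convex functions. The link is that on the sphere, $f^{1/t}$ and $e^{\psi^c/t}$ are the support and radial functions of a convex set; compare \cite{oliker}.

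All of these results rest on convex duality. It is pointed out in \cite{cc26} that the known arguments are tied to their particular kernels, leaving no evident route to general ones. That paper also notes the difficulty of using $T$ to retract a super-level set onto its shape, as Edelsbrunner \cite{edelsbrunner} retracts a union of balls onto a finite alpha shape.

\subsection{General kernel functions}

This paper determines when the homotopy equivalence holds, for two classes of kernels that decay at infinity and have a nondegenerate peak on the diagonal (Definition~\ref{def:kernel}). The first consists of smooth kernels on a manifold, which need not be symmetric. The second consists of functions of the distance $|xy|$ on a complete Riemannian manifold or an Alexandrov space. The answer is the \emph{three-point inequality}
\begin{equation}
\label{eq:intro3}
K(z,x)\ \geq\ K(z,y)K(y,x)+\ip{\nabla_yK(z,y)}{\nabla_yK(y,x)},
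\end{equation}
where the metric is normalized so that $K(x,y)\approx 1-|xy|^2/2$ near the diagonal. Definition~\ref{def:admissible} explains how to read it where $K$ is not differentiable.

\begin{thma}
Let $K$ be a smooth or radial kernel on $M$.
\begin{enumerate}
\item If \eqref{eq:intro3} holds for all $x,y,z$, then $\domy(a)$ is a strong deformation retract of $\domx(a)$, for every point cloud and every level $a$. The retractions depend continuously on $a$, and the point cloud may be replaced by any finite measure.
\item If \eqref{eq:intro3} fails for some triple, then there are a weighted cloud of two points and a level $a$ for which $\domy(a)$ is empty and $\domx(a)$ is not.
\item Let $M$ be a complete Riemannian manifold of dimension at least two, and fix $t>0$. Then \eqref{eq:intro3} holds for
\[
\begin{array}{lcl}
K=\cos^t\min(|xy|,\pi/2) & \text{if and only if} & \sec\geq1\text{ and }t\geq 1,\\[2pt]
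K=\exp(-t|xy|^2/2) & \text{if and only if} & \sec\geq0,\\[2pt]
K=\cosh^{-t}|xy| & \text{if and only if} & \sec\geq-1.
\end{array}
\]
The same conditions are sufficient on Alexandrov spaces.
\end{enumerate}
\end{thma}

On the round sphere, this strengthens the homotopy equivalence of \cite{cd} to a deformation retraction, and finds the exact range of exponents. Away from the sphere, the method of \cite{cd} is not available: Section~\ref{sec:notransport} gives a density to which Theorem~A applies although $\psi$ is not $c$-convex.

For the first item, we would like to follow the gradient flow of $\psi^c$. However, this function can equal $-\infty$ on a dense open set, as happens when the data lie in a subsphere. We therefore use the flows of a decreasing sequence of semiconcave approximations. The three-point inequality yields one estimate along these flows that is valid for every density estimator lying below $f$. Applied to $f$, it shows that trajectories stay in $\domx(a)$ and approach the target level exponentially fast. Applied to a single kernel centered in $\domy(a)$, it shows that trajectories starting near $\domy(a)$ have small diameter, whichever approximation is used. The flows can then be run one after another, and they converge to a retraction even when $a$ is a critical value. The second item comes from a first-order expansion, and the third from Toponogov's theorem.

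\subsection{Application to directional data and shape spaces}

The criterion is easy to check in examples. On the sphere it holds for the von Mises--Fisher kernel, the usual choice in directional statistics, and on $\R^d$ it holds for Student kernels. It also shows that the kernel of \cite{cd} is extremal: among radial kernels on the sphere with a given second derivative at the peak, it is the smallest one for which the homotopy equivalence is true. Finally, lower curvature bounds pass to quotients, so the theorem covers data defined only up to a symmetry, such as lines, subspaces and Procrustes shapes. There is no need for the bandwidth to be small compared with the injectivity radius.

\section{Background on optimal transport and gradient flows}
\label{sec:background}

Our conventions for $c$-transforms follow \cite{villani}. Let $K:M\times M\to[0,1]$ be continuous with $K(x,x)=1$. A \emph{density estimator} is a function
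\[
f(x)=\int_M K(x,p)\,d\mu(p),
\]
where $\mu$ is a nonzero finite Borel measure. With $\psi=\log f$ and $c=-\log K$, the \emph{$c$-transform} is
\begin{equation}
\label{eq:ctransform}
\psi^c(y)=\inf\{\psi(z)+c(z,y): c(z,y)<\infty\}\in\R\cup\{-\infty\}.
\end{equation}
The sets \eqref{eq:sets} are then $\domx(a)=\{\psi\geq a\}$ and $\domy(a)=\{\psi^c\geq a\}$, and both are closed. The function $\psi$ is \emph{$c$-convex} if $\psi(x)=\sup_y(\psi^c(y)-c(x,y))$ for all $x$. In \cite{cd} the infimum is restricted to $\{f>0\}$. By continuity of $f$, this gives the same value whenever the open hemisphere around $y$ meets $\{f>0\}$; at the remaining points \eqref{eq:ctransform} equals $-\infty$.

Manifolds are connected and have no boundary. An \emph{Alexandrov space} is a complete finite-dimensional length space with curvature bounded below, possibly with boundary. As usual, curvature $\geq1$ includes the condition that the diameter is at most $\pi$. A \emph{segment} is a minimizing geodesic. The tangent cone $T_yM$ has the scalar product $\ip uv=|u||v|\cos\angle(u,v)$, and its distance, written $|u-v|$, satisfies $|u-v|^2=|u|^2+|v|^2-2\ip uv$. We write $\log_yp$ for the vector of length $|yp|$ tangent to any chosen segment from $y$ to $p$. A function is \emph{semiconcave} if it is locally Lipschitz and its distributional second derivative along unit speed segments is locally bounded above.

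We use the following standard facts; see \cite{akp,bgp,os} and \cite[Sections 1.3, 2.1, 2.2]{petrunin}. They hold on Alexandrov spaces and on complete Riemannian manifolds. On a manifold, (F1), (F3) and (F4) do not require completeness.

\begin{enumerate}
\item[(F1)] For $v\in T_yM$, the function $\ip{\cdot}{v}$ is convex along segments of $T_yM$. Consequently, given finitely many $\eta_i\in T_yM$ and $a_i>0$, there is an $\eta\in T_yM$ with
\begin{equation}
\label{eq:sum}
\ip{\eta}{v}\leq\sum_ia_i\ip{\eta_i}{v}\quad\text{for all }v\in T_yM.
\end{equation}
For two terms take twice a midpoint of $a_1\eta_1$ and $a_2\eta_2$, and then use induction. On a manifold, $\eta=\sum a_i\eta_i$.

\item[(F2)] The function $p\mapsto|xp|^2$ is semiconcave. For $x\neq y$, the first variation formula
\[
|xp|=|xy|-\max_\xi\ip{\xi}{\log_yp}+o(|yp|)
\]
holds as $p\to y$, where $\xi$ ranges over the unit directions of the segments from $y$ to $x$.

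\item[(F3)] A semiconcave function $\chi$ has a differential $d_y\chi:T_yM\to\R$ at each point, and a unique gradient $\nabla\chi(y)\in T_yM$ such that $d_y\chi(v)\leq\ip{\nabla\chi(y)}{v}$ for all $v$, with equality at $v=\nabla\chi(y)$.

\item[(F4)] If $\chi$ is also constant outside a compact set, then each $x$ is the initial point of a unique locally Lipschitz curve $y:[0,\infty)\to M$ whose right velocity at every time $s$ is $\nabla\chi(y(s))$. The point $y(s)$ depends continuously on $(x,s)$. The right derivative of $\chi\circ y$ is $|\nabla\chi|^2$, so $\chi\circ y$ is nondecreasing, and Cauchy--Schwarz gives
\begin{equation}
\label{eq:length}
\operatorname{length}(y|_{[s,s']})^2\leq(s'-s)\bigl(\chi(y(s'))-\chi(y(s))\bigr).
\end{equation}

\item[(F5)] For $\kappa=1,0,-1$, let $\md_\kappa(r)$ be $1-\cos r$, $r^2/2$ and $\cosh r-1$ respectively. Suppose that $M$ has curvature $\geq\kappa$, and that segments from $y$ to $z$ and to $x$ have lengths $r,\rho$ and form an angle $\theta$. Then Toponogov's hinge comparison states that
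\[
\md_\kappa|zx|\leq\md_\kappa(r)+\md_\kappa(\rho)-\kappa\md_\kappa(r)\md_\kappa(\rho)-\md_\kappa'(r)\md_\kappa'(\rho)\cos\theta,
\]
with equality in the simply connected surface of constant curvature $\kappa$.
\end{enumerate}

\section{Alpha shapes for general kernels}

This section introduces the two classes of kernels and the precise form of \eqref{eq:intro3}. Theorem~A is then restated as Theorem~\ref{thm:main} and proved.

\subsection{Kernel functions and the three-point inequality}

\begin{defn}
\label{def:kernel}
A \emph{kernel} is a continuous function $K:M\times M\to[0,1]$ that equals $1$ exactly on the diagonal, and for which the sets $\{K(x,\cdot)\geq\epsilon\}$ and $\{K(\cdot,x)\geq\epsilon\}$ are compact for all $x\in M$ and $\epsilon>0$.
\begin{enumerate}
\item It is \emph{smooth} if $M$ is a smooth manifold, $K$ is $C^\infty$, and the Hessian of $-K(\cdot,y)$ at $y$ is positive definite for every $y$. We give $M$ the Riemannian metric formed by these Hessians, as in \cite{eguchi}, and put $t=1$.
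\item It is \emph{radial} if $M$ is a complete Riemannian manifold or an Alexandrov space, and $K(x,y)=k(|xy|)$. Here $k$ is continuous and nonincreasing on the interval of distances occurring in $M$, is $C^2$ where it is positive, and has $k'(0)=0$ and $k''(0)=-t<0$.
\end{enumerate}
\end{defn}

By dominated convergence, a density estimator is continuous and tends to zero at infinity. Hence $\domx(a)$ and $\domy(a)$ are compact.

Let $F$ be one of the functions $K(x,\cdot)$ or $K(\cdot,x)$. If $K$ is smooth, the \emph{slope} of $F$ at $y$ is its gradient. If $K$ is radial, the \emph{slopes} of $F$ at $y$ are the vectors $-k'(|xy|)\xi$, where $\xi$ is the direction of a segment from $y$ to $x$; when $x=y$ or $F(y)=0$, the only slope is $0$. In both cases, using (F2) in the second, we have
\begin{equation}
\label{eq:expand}
F(p)=F(y)+\max_\eta\ip{\eta}{\log_yp}+o(|yp|)\qquad\text{if }F(y)>0,
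\end{equation}
where $\eta$ ranges over the slopes of $F$ at $y$.

\begin{defn}
\label{def:admissible}
A smooth or radial kernel is \emph{admissible} if
\begin{equation}
\label{eq:three}
K(z,x)\geq K(z,y)K(y,x)+t^{-1}\ip{\zeta}{\eta}
\end{equation}
for all $x,y,z\in M$, all slopes $\zeta$ of $K(z,\cdot)$ at $y$, and all slopes $\eta$ of $K(\cdot,x)$ at $y$.
\end{defn}

The inequality is automatic if $K(z,y)K(y,x)=0$ or $y\in\{x,z\}$. For a radial kernel, the remaining cases read
\begin{equation}
\label{eq:hinge}
k(|zx|)\geq k(r)k(\rho)+t^{-1}k'(r)k'(\rho)\cos\theta,
\end{equation}
with $r,\rho,\theta$ as in (F5). In order to treat all levels at once, we put
\[
\hatx=\{(x,a):x\in\domx(a)\},\qquad \haty=\{(y,a):y\in\domy(a)\}.
\]

\begin{thm}
\label{thm:main}
Let $K$ be a smooth or radial kernel on $M$.
\begin{enumerate}
\item\label{item:retract} If $K$ is admissible, then for every density estimator there is a continuous map $H:\hatx\times[0,1]\to M$ such that each $H(\cdot,a,\cdot)$ is a strong deformation retraction of $\domx(a)$ onto $\domy(a)$. The single map $R(x)=H(x,\psi(x),1)$, defined on $\{f>0\}$, restricts to a homotopy inverse of $\domy(a)\hookrightarrow\domx(a)$ for every $a$.
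\item\label{item:converse} If $K$ is not admissible, then there are a measure $\mu$ supported on two points and a level $a$ with $\domx(a)\neq\emptyset$ and $\domy(a)=\emptyset$.
\item\label{item:curvature} For $\kappa=1,0,-1$ and $t>0$, let $k(r)$ be
\[
\cos^t\min(r,\pi/2),\qquad e^{-tr^2/2},\qquad \cosh^{-t}r
\]
respectively. The corresponding radial kernel is admissible if $M$ has curvature $\geq\kappa$ and $t\geq\kappa$. On a complete Riemannian manifold of dimension at least two, both conditions are necessary.
\end{enumerate}
\end{thm}

No regularity of the level $a$ or of the sets $\domx(a),\domy(a)$ is assumed. In the setting of \cite{cd}, the transport map satisfies $\psi^c(T(x))=\psi(x)+c(x,T(x))$. This forces $f\geq f(x)$ along the arc from $x$ to $T(x)$, so $T$ is homotopic to the identity within $\domx(a)$. Item~\ref{item:retract} therefore also recovers the fact that $T$ is a homotopy inverse of the inclusion.

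\subsection{Proof of Theorem \ref{thm:main}}

The proof uses five lemmas, of which the first three prepare item~\ref{item:retract}. For items~\ref{item:retract} and~\ref{item:converse} we multiply distances by $\sqrt t$, so that $t=1$; this does not affect admissibility.

Fix a density estimator $f$. Rescaling $\mu$ only shifts the levels, so we assume $\mu(M)=1$. Then $f\leq1$, and $a\leq0$ on $\hatx$. Choose a dense sequence $z_1,z_2,\dots$ in $M$, and define
\begin{equation}
\label{eq:chi}
\chi_n(y)=\min\Bigl(0,\ \min_{j\leq n}\bigl(\log(f(z_j)+1/n)+c(z_j,y)\bigr)\Bigr).
\end{equation}
These functions are continuous and real valued, and they decrease with $n$. By \eqref{eq:sets} and the density of the $z_j$, for $a\leq0$ we have
\begin{equation}
\label{eq:limit}
y\in\domy(a)\quad\Longleftrightarrow\quad\chi_n(y)\geq a\text{ for all }n.
\end{equation}

\begin{lemma}
\label{lem:flow}
The function $\chi_n$ is semiconcave and vanishes outside a compact set. Let $\Psi_n(x,s)$ be its gradient flow, and define the stopped flow by
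\[
\Phi_n(x,a,s)=\Psi_n(x,\min(s,\tau)),\qquad
\tau=\inf\{s\geq0:\chi_n(\Psi_n(x,s))\geq a\}\in[0,\infty].
\]
Then $\Phi_n$ is continuous on $\hatx\times[0,\infty)$, and $\Phi_n(y,a,s)=y$ for $(y,a)\in\haty$.
\end{lemma}

\begin{proof}
The $j$th term of \eqref{eq:chi} is positive wherever $K(z_j,y)<1/n$. So $\chi_n$ has compact support, and it suffices to show that $c(z_j,\cdot)$ is semiconcave where it is finite. This is clear for a smooth kernel. For a radial kernel put $\ell=-\log k$, and let $r$ be the distance to $z_j$ along a unit speed segment. By (F2) we have $r''\leq C/r$ locally, and hence
\[
(\ell\circ r)''\leq|\ell''(r)|+C\ell'(r)/r.
\]
The right side is locally bounded because $\ell'(0)=0$. If the segment passes through $z_j$ at time $s_0$, then $\ell\circ r=\ell(|s-s_0|)$ is $C^2$, with second derivative $\ell''(r)$. This proves semiconcavity, so (F4) provides $\Psi_n$.

The statement about $\haty$ follows from \eqref{eq:limit}. For continuity, let $(x_\nu,a_\nu,s_\nu)\to(x,a,s)$, and let $\sigma_\nu$ and $\sigma$ be the corresponding values of $\min(s,\tau)$. We may pass to a subsequence with $\sigma_\nu\to\sigma'\leq s$, and must show that $\Psi_n(x,\sigma')=\Psi_n(x,\sigma)$.

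If $\sigma'<\sigma$, then eventually $\sigma_\nu<s_\nu$, so $\chi_n(\Psi_n(x_\nu,\sigma_\nu))\geq a_\nu$. In the limit this gives $\tau\leq\sigma'$, a contradiction. If $\sigma'>\sigma$, then $\sigma=\tau$. Also $\sigma_\nu>0$ eventually, so $\chi_n(\Psi_n(x_\nu,\sigma_\nu))\leq a_\nu$. It follows that
\[
\chi_n(\Psi_n(x,\sigma'))\leq a\leq\chi_n(\Psi_n(x,\sigma)),
\]
and by \eqref{eq:length} the curve is constant on $[\sigma,\sigma']$.
\end{proof}

The next lemma is the only step of the construction that uses \eqref{eq:three} directly.

\begin{lemma}
\label{lem:estimate}
Suppose $K$ is admissible. Let $y(\cdot)$ be a gradient curve of $\chi_n$ with $\chi_n(y(r))<0$ for $0\leq r<s$. Then every density estimator $F\leq f$ satisfies
\begin{equation}
\label{eq:estimate}
F(y(0))\leq e^{-s}F(y(s))+(1-e^{-s})\,e^{\chi_n(y(s))}.
\end{equation}
\end{lemma}

\begin{proof}
Put $b_j=f(z_j)+1/n$. Finitely supported measures are weakly dense, so $F$ is a pointwise limit of finite sums of kernels. These sums are eventually less than $b_j$ at $z_j$ for every $j\leq n$. It is therefore enough to prove \eqref{eq:estimate} for $F=\sum_ia_iK(\cdot,x_i)$, assuming only that $F(z_j)\leq b_j$ for $j\leq n$.

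Fix $r<s$ and write $y=y(r)$. Choose a slope $\eta_i$ of $K(\cdot,x_i)$ at $y$ for each $i$, and let $\eta$ satisfy \eqref{eq:sum}. Since $\chi_n(y)<0$, the differential $d_y\chi_n$ is the minimum of the differentials of $c(z_j,\cdot)$ over the indices $j$ attaining the minimum in \eqref{eq:chi}. By \eqref{eq:expand}, for one such $j$ and some slope $\zeta$ of $K(z_j,\cdot)$ at $y$,
\[
e^{\chi_n(y)}=\frac{b_j}{K(z_j,y)},\qquad
d_y\chi_n(\eta)=-\frac{\ip\zeta\eta}{K(z_j,y)}.
\]
Summing \eqref{eq:three} over the points $x_i$ with weights $a_i$, and using \eqref{eq:sum}, we get
\[
b_j\geq F(z_j)\geq K(z_j,y)F(y)+\sum_ia_i\ip{\zeta}{\eta_i}\geq K(z_j,y)F(y)+\ip\zeta\eta.
\]
Division by $K(z_j,y)$ gives $d_y\chi_n(\eta)\geq F(y)-e^{\chi_n(y)}$.

Let $D_+$ denote the lower right Dini derivative along the curve. We have $D_+K(\cdot,x_i)\geq\ip{\eta_i}{\nabla\chi_n(y)}$. This follows from \eqref{eq:expand} if $K(y,x_i)>0$, and from $K\geq0$ and $\eta_i=0$ otherwise. By \eqref{eq:sum} and (F3),
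\[
D_+F\geq\sum_ia_i\ip{\eta_i}{\nabla\chi_n(y)}\geq\ip{\eta}{\nabla\chi_n(y)}\geq d_y\chi_n(\eta)\geq F(y)-e^{\chi_n(y)}.
\]
Since $\chi_n(y(r))\leq\chi_n(y(s))$, the continuous function
\[
r\mapsto e^{-r}\bigl(F(y(r))-e^{\chi_n(y(s))}\bigr)
\]
has nonnegative lower right Dini derivative on $[0,s)$. It is therefore nondecreasing, and comparing its values at $0$ and $s$ gives \eqref{eq:estimate}.
\end{proof}

\begin{remark}
When $F$ is a single kernel, the differential inequality above is an evolution variational inequality in the spirit of \cite{ags}, with $1-K$ in place of the squared distance; see \cite{ass} for such inequalities with general costs. Retracting along the gradient flow of a nonsmooth concave function goes back to Sharafutdinov \cite{sharafutdinov}. The use of a length bound to continue a retraction up to a critical level is due to {\L}ojasiewicz \cite{loj}.
\end{remark}

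The bounds in the following lemma do not depend on $n$, although the Lipschitz and semiconcavity constants of $\chi_n$ may tend to infinity.

\begin{lemma}
\label{lem:tracks}
Suppose $K$ is admissible. Let $(x,a)\in\hatx$ and $y(s)=\Phi_n(x,a,s)$.
\begin{enumerate}
\item\label{item:approach} For all $s\geq0$, we have $y(s)\in\domx(a)$ and $e^{\chi_n(y(s))}\geq e^a-e^{-s}$.
\item\label{item:short} Let $p\in\domy(a')$ with $a'\leq a$, and suppose that $\delta=1-e^{a'-a}K(x,p)$ is at most $1/4$. Then $1-K(y(s),p)\leq3\delta$ for $0\leq s\leq1$, and
\[
\operatorname{length}(y|_{[1,\infty)})\leq6\,(e^{-a}\delta)^{1/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w(s)=\max(0,1-e^{\chi_n(y(s))-a})\in[0,1)$. We claim that for all $s\geq0$,
\begin{equation}
\label{eq:growth}
f(y(s))\geq e^a\bigl(1+(e^s-1)w(s)\bigr),
\end{equation}
and that under the assumptions of item~\ref{item:short},
\begin{equation}
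\label{eq:near}
e^{-s}\bigl(1-K(y(s),p)\bigr)+(1-e^{-s})w(s)\leq\delta.
\end{equation}
Both are immediate at $s=0$. For $0<s\leq\tau$, Lemma~\ref{lem:estimate} applies, and $e^{\chi_n(y(s))}=e^a(1-w(s))$. Taking $F=f$ and using $f(x)\geq e^a$ gives \eqref{eq:growth}. Since $p\in\domy(a')$, we may also take $F=e^{a'}K(\cdot,p)$. After dividing by $e^a$ and using $a'\leq a$, this gives
\[
1-\delta\leq e^{-s}K(y(s),p)+(1-e^{-s})(1-w(s)),
\]
which is \eqref{eq:near}. For $s>\tau$ we have $y(s)=y(\tau)$ and $w(s)=0$, so both inequalities follow from the case $s=\tau$.

By \eqref{eq:growth}, $y(s)\in\domx(a)$. Since $f\leq1$ and $w\leq1$, the same inequality gives $w(s)\leq e^{-a-s}$. This proves item~\ref{item:approach}.

For $s\leq1$, \eqref{eq:near} gives $1-K(y(s),p)\leq e^s\delta\leq3\delta$. For $s\geq1$ it gives $w(s)\leq2\delta\leq1/2$. Taking the geometric mean of our two bounds on $w$, we obtain
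\[
w(s)\leq(2\delta e^{-a})^{1/2}e^{-s/2}\qquad(s\geq1).
\]
For an integer $j\geq1$, the increase of $\chi_n$ along the stopped curve during $[j,j+1]$ is at most $-\log(1-w(j))\leq2w(j)$. Hence \eqref{eq:length} gives
\[
\operatorname{length}(y|_{[1,\infty)})\leq\sum_{j\geq1}\sqrt{2w(j)}
\leq\frac{2^{3/4}}{e^{1/4}-1}(e^{-a}\delta)^{1/4}\leq6(e^{-a}\delta)^{1/4}.\qedhere
\]
\end{proof}

We turn to the converse, for which the normalization $\mu(M)=1$ is dropped.

\begin{lemma}
\label{lem:converse}
Suppose that for every measure supported on two points, $\domy(a)$ is nonempty whenever $\domx(a)$ is. Then $K$ is admissible.
\end{lemma}

\begin{proof}
Let $x,y,z,\zeta,\eta$ be as in Definition~\ref{def:admissible}. We may assume that $x\neq y$ and $K(z,y)K(y,x)>0$. We may also assume that $\eta$ is the only slope of $K(\cdot,x)$ at $y$. Indeed, in the radial case, an interior point $x'$ of the segment defining $\eta$ is joined to $y$ by a unique segment, and \eqref{eq:hinge} passes to the limit as $x'\to x$ along that segment.

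For small $\epsilon>0$, consider $f_\epsilon=K(\cdot,y)+\epsilon K(\cdot,x)$. Write $v=\log_yp$ for $p$ near $y$. Then $K(p,y)=1-|v|^2/2+o(|v|^2)$. Using \eqref{eq:expand} and completing the square,
\begin{equation}
\label{eq:square}
f_\epsilon(p)=1+\epsilon K(y,x)+\tfrac12\epsilon^2|\eta|^2-\tfrac12|v-\epsilon\eta|^2+o(|v|^2+\epsilon^2)
\end{equation}
as $p\to y$ and $\epsilon\to0$. There is a point $q_\epsilon$ with $\log_yq_\epsilon=\epsilon\eta$; in the radial case it lies on the segment from $y$ to $x$. Set $a=\log f_\epsilon(q_\epsilon)$, so that
\[
e^a=1+\epsilon K(y,x)+\tfrac12\epsilon^2|\eta|^2+o(\epsilon^2).
\]
The set $\domx(a)$ for $f_\epsilon$ contains $q_\epsilon$, so by hypothesis there is a point $p_\epsilon\in\domy(a)$.

Since $f_\epsilon(p_\epsilon)\geq e^a$, we have $K(p_\epsilon,y)\geq e^a-\epsilon\to1$. Definition~\ref{def:kernel} then implies $p_\epsilon\to y$. By \eqref{eq:square}, the vector $v_\epsilon=\log_yp_\epsilon$ satisfies $|v_\epsilon-\epsilon\eta|^2=o(|v_\epsilon|^2+\epsilon^2)$. As $|v_\epsilon|\leq|v_\epsilon-\epsilon\eta|+\epsilon|\eta|$, it follows that $v_\epsilon/\epsilon\to\eta$.

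Finally, $p_\epsilon\in\domy(a)$ gives $f_\epsilon(z)\geq e^aK(z,p_\epsilon)$. With \eqref{eq:expand}, this yields
\[
K(z,y)+\epsilon K(z,x)\geq\bigl(1+\epsilon K(y,x)\bigr)\bigl(K(z,y)+\epsilon\ip\zeta\eta\bigr)+o(\epsilon).
\]
The terms of order $\epsilon$ give \eqref{eq:three}.
\end{proof}

The last lemma verifies admissibility for a family of kernels with arbitrary $t$. The kernels of item~\ref{item:curvature} are the cases $\beta=\kappa$. We write $u_+=\max(u,0)$.

\begin{lemma}
\label{lem:family}
Let $M$ have curvature $\geq\kappa$, where $\kappa\in\{1,0,-1\}$. Let $t>0$ and $\beta\leq\min(\kappa,t)$. Then the radial kernel given by
\begin{equation}
\label{eq:family}
k(r)=G(\md_\kappa(r)),\qquad
G(u)=\begin{cases}(1-\beta u)_+^{t/\beta}&\beta\neq0,\\ e^{-tu}&\beta=0\end{cases}
\end{equation}
is admissible.
\end{lemma}

\begin{proof}
Where $k>0$, we have $k'=-tk\md_\kappa'/(1-\beta\md_\kappa)$, and in particular $k''(0)=-t$. If $\kappa=1$ then $M$ is compact, and otherwise $k$ tends to zero at infinity. So $k$ defines a radial kernel.

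Take $r,\rho,\theta$ as in (F5) with $k(r)k(\rho)>0$, and set
\[
P=\md_\kappa(r),\quad Q=\md_\kappa(\rho),\quad S=\md_\kappa'(r)\md_\kappa'(\rho)\cos\theta,\quad
u=\frac{S}{(1-\beta P)(1-\beta Q)}.
\]
The right side of \eqref{eq:hinge} equals $k(r)k(\rho)(1+tu)$. By (F5) and $\beta\leq\kappa$,
\[
0\leq\md_\kappa|zx|\leq W:=P+Q-\beta PQ-S,
\]
so $k(|zx|)\geq G(W)$. If $\beta=0$, then $G(W)=k(r)k(\rho)e^{tu}$, and $e^{tu}\geq1+tu$. If $\beta\neq0$, then $1-\beta W=(1-\beta P)(1-\beta Q)(1+\beta u)$, and so
\[
G(W)=k(r)k(\rho)(1+\beta u)_+^{t/\beta}\geq k(r)k(\rho)(1+tu).
\]
The last step is Bernoulli's inequality. It applies for $\beta>0$ because $t/\beta\geq1$. It applies for $\beta<0$ because the exponent is negative and $W\geq0$ forces $1+\beta u>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For item~\ref{item:retract}, return to the normalizations $t=1$ and $\mu(M)=1$. For an integer $m\geq1$, let $\hatx_m$ and $\haty_m$ be the parts of $\hatx$ and $\haty$ on which $a\geq-m$. They are closed subsets of $\domx(-m)\times[-m,0]$, hence compact. Choose $0<\delta_m\leq1/4$ so small that $6(e^m\delta_m)^{1/4}\leq2^{-m-2}$, and that
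\[
y,p\in\domx(-m),\quad1-K(y,p)\leq3\delta_m\quad\Longrightarrow\quad|yp|\leq2^{-m-2}.
\]
This is possible by compactness, since $K=1$ only on the diagonal. Let $U_m$ be the set of $(x,a)\in\hatx_m$ such that
\[
\min(1,e^{a'-a})K(x,p)>1-\delta_m\quad\text{for some }(p,a')\in\haty_m.
\]
It is an open neighborhood of $\haty_m$ in $\hatx_m$. Apply item~\ref{item:short} of Lemma~\ref{lem:tracks}, with $\min(a,a')$ in place of $a'$. It shows that for $(x,a)\in U_m$, the whole curve $\Phi_n(x,a,\cdot)$ stays within $2^{-m-1}$ of $p$. Thus
\begin{equation}
\label{eq:diam}
\operatorname{diam}\Phi_n(x,a,[0,\infty))\leq2^{-m}\qquad\text{for all }(x,a)\in U_m\text{ and all }n.
\end{equation}

Next consider the closed sets
\[
Z_n=\{(y,a)\in\hatx: e^{\chi_n(y)}\geq e^a-e^{-n}\}.
\]
They decrease with $n$, and their intersection is $\haty$ by \eqref{eq:limit}. By compactness there are integers $n_1<n_2<\cdots$ with $Z_{n_m}\cap\hatx_m\subset U_m$. Define $R_0(x,a)=x$ and
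\[
R_m(x,a)=\Phi_{n_m}(R_{m-1}(x,a),a,n_m).
\]
By item~\ref{item:approach} of Lemma~\ref{lem:tracks}, these maps are defined on $\hatx$, and $(R_m(x,a),a)\in Z_{n_m}$. On the interval $[1-2^{1-m},1-2^{-m}]$, let $H(x,a,\cdot)$ be the linear reparametrization of the path
\[
s\mapsto\Phi_{n_m}(R_{m-1}(x,a),a,s),\qquad0\leq s\leq n_m.
\]
By Lemmas~\ref{lem:flow} and~\ref{lem:tracks}, $H$ is continuous on $\hatx\times[0,1)$, each path $H(x,a,\cdot)$ starts at $x$ and stays in $\domx(a)$, and this path is constant if $x\in\domy(a)$.

If $a\geq-m$, then $(R_m(x,a),a)\in U_m$. So by \eqref{eq:diam}, the $(m+1)$st piece of the path has diameter at most $2^{-m}$. These bounds are summable, and hence $H(x,a,s)$ converges as $s\to1$, uniformly on each $\hatx_m$. This extends $H$ continuously to $\hatx\times[0,1]$. The pair $(H(x,a,1),a)$ lies in every $Z_n$, so $H(x,a,1)\in\domy(a)$. We have obtained the required strong deformation retractions.

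The map $R$ is continuous, and for $x\in\domx(a)$ we have $R(x)\in\domy(\psi(x))\subset\domy(a)$. The homotopy $H(x,\psi(x),s)$ stays in $\domx(\psi(x))\subset\domx(a)$. It joins the identity of $\domx(a)$ to $\iota R$, where $\iota$ is the inclusion. As $\iota$ is a homotopy equivalence, $R$ is a homotopy inverse of it.

Item~\ref{item:converse} is the contrapositive of Lemma~\ref{lem:converse}.

In item~\ref{item:curvature}, sufficiency is Lemma~\ref{lem:family} with $\beta=\kappa$. For necessity, let $u,v\in T_yM$ be orthonormal, and put $z=\exp_y(ru)$ and $x=\exp_y(rv)$ for small $r>0$. Let $h$ be the hypotenuse of a right triangle with both legs of length $r$ in constant curvature $\kappa$. The equality case of (F5) gives $k(h)=k(r)^2$, while \eqref{eq:hinge} gives $k(|zx|)\geq k(r)^2$. Hence $|zx|\leq h$. The standard expansions in normal coordinates,
\[
|zx|^2=2r^2-\tfrac13\sec(u,v)\,r^4+O(r^5),\qquad h^2=2r^2-\tfrac13\kappa r^4+O(r^5),
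\]
now show that $\sec(u,v)\geq\kappa$. (That right triangles suffice to detect curvature bounds is known; see \cite{ssw}.)

The condition $t\geq\kappa$ needs proof only for $\kappa=1$. Take $z=x$ at a small distance $r>0$ from $y$, with $\theta=0$, and put $b=\cos^2r$. Then \eqref{eq:hinge} reads $1\geq b^t+tb^{t-1}(1-b)$. This is false for $t<1$, because $b\mapsto b^t$ is then strictly concave.
\end{proof}

\section{Application to directional data and shape spaces}

Whenever item~\ref{item:retract} of Theorem~\ref{thm:main} applies, the inclusions identify the super-level persistent homology of $\psi^c$ with that of $\psi$. Below are some kernels and spaces for which this happens, and some for which it does not.

\subsection{Other kernels}

On the sphere, or any space of curvature $\geq1$, the family \eqref{eq:family} contains the von Mises--Fisher kernels $e^{t(\cos r-1)}$ for all $t>0$. With $\beta=1/2$ it contains the de la Vall\'ee Poussin kernels $\cos^{2q}(r/2)$ for $q\geq1$, and with $\beta<0$ it contains the Poisson kernels. On $\R^d$, or any space of curvature $\geq0$, it contains the Student kernels $(1+br^2)^{-q}$ for all $b,q>0$. In the other direction, an admissible kernel cannot be too concentrated.

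\begin{prop}
Let $k$ define an admissible radial kernel with $k''(0)=-t$. If $M$ is a unit sphere of dimension at least two, then $k(r)\geq\cos^tr$ for $r<\pi/2$. If $M=\R^d$ with $d\geq2$, then $k(r)\geq e^{-tr^2/2}$ for all $r$.
\end{prop}

\begin{proof}
On the sphere put $g(u)=k(\arccos u)$ for $0<u\leq1$. Taking $\theta=\pi/2$ in \eqref{eq:hinge} gives $g(uv)\geq g(u)g(v)$. Since $g(u)=1-t(1-u)+o(1-u)$ as $u\to1$, we obtain $g(u)\geq g(u^{1/n})^n\to u^t$. In $\R^d$ the same argument gives $k(r)\geq k(r/\sqrt n)^n\to e^{-tr^2/2}$.
\end{proof}

Thus the kernels of \cite{cd} and \cite{cc24} are the smallest admissible radial kernels at their scale. In particular, for each compactly supported radial kernel on $\R^d$ with $d\geq2$, such as the Epanechnikov kernel, the homotopy equivalence already fails for some cloud of two points.

For a smooth kernel whose shape varies with its center, let $h:\R^d\to\R$ be smooth and strongly convex, and let $c(x,y)=h(x)-h(y)-\nabla h(y)\cdot(x-y)$ be its Bregman divergence. The metric of Definition~\ref{def:kernel} is the Hessian of $h$. With $u=(\nabla h(x)-\nabla h(y))\cdot(z-y)$, the right side of \eqref{eq:three} is $K(z,y)K(y,x)(1+u)$. The left side is $K(z,y)K(y,x)e^u$, by the three-point identity of Chen and Teboulle \cite{ct}. So $K=e^{-c}$ is admissible.

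\subsection{Data with symmetries}

Let a compact group $\Gamma$ act orthogonally on $\R^d$, with $d\geq2$. The orbit space $M=S^{d-1}/\Gamma$ is an Alexandrov space of curvature $\geq1$ \cite{bgp}. Its cosine kernel is the similarity after optimal alignment,
\[
K([x],[y])=\max_{\gamma\in\Gamma}\,(x\cdot\gamma y)_+^t.
\]
Examples include the real and complex projective spaces, with kernel $|\ip xy|^t$, and Kendall's shape spaces \cite{kendall}, which can be singular. The independence of the embedding dimension proved in \cite{cd} persists here.

\begin{prop}
For $t\geq1$ and any density estimator on $S^{d-1}/\Gamma$, each $\domy(a)$ is a strong deformation retract of $\domx(a)$. Suppose also that $\mu$ is supported on $M'=(V\cap S^{d-1})/\Gamma$ for an invariant subspace $V$. Then $\domy(a)$ lies in $M'$, and equals the set defined by \eqref{eq:sets} within $M'$.
\end{prop}

\begin{proof}
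The first statement is contained in Theorem~\ref{thm:main}. If $y\notin V$, let $z$ be the normalized projection of $y$ to $V^\perp$. Then $f([z])=0$ and $K([z],[y])>0$, so $[y]\notin\domy(a)$. Now let $y\in V$, and let $z$ be any unit vector, with projection $z'$ to $V$. If $z'=0$, both sides of $f([z])\geq e^aK([z],[y])$ vanish. Otherwise both equal $|z'|^t$ times their values at $z'/|z'|$. So this inequality holds on $M$ if and only if it holds on $M'$.
\end{proof}

Likewise, Theorem~\ref{thm:main} applies to Gaussians in the geodesic distance, of any bandwidth, on compact Lie groups with bi-invariant metrics and on their quotients by closed subgroups. These include flat tori and Grassmannians. Any closed Riemannian manifold has $\sec\geq-1$ after rescaling, and then $\cosh^{-t}|xy|$ is admissible for every $t>0$.

\subsection{A density with no transport map}
\label{sec:notransport}

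The $c$-convexity statement of \cite{cd} does not extend to all admissible kernels.

\begin{prop}
There is a sum $f$ of two Gaussian kernels on a nonnegatively curved Alexandrov surface for which $\psi=\log f$ is not $c$-convex.
\end{prop}

\begin{proof}
Let $M$ be the flat cone of total angle $3\pi/2$, and let $c(x,y)=|xy|^2/2$. In polar coordinates, place equal weights at $(1,\pm2\pi/3)$, and let $x=(1,0)$. Since $2\pi/3<3\pi/4$, the distances to the two data points agree near $x$ with those in the plane. So $\psi$ is smooth near $x$, and $\nabla\psi(x)$ points toward the apex and has length $1-\cos(2\pi/3)=3/2$.

Suppose that $\psi(x)=\sup_y(\psi^c(y)-c(x,y))$. The super-level sets of $\psi^c$ are compact, so the supremum is attained at some $y$. Then $x$ minimizes $\psi+c(\cdot,y)$, and (F2) gives $\log_xy=\nabla\psi(x)$. A segment from $x$ to $y$ therefore contains the apex in its interior. This is impossible in a cone of angle less than $2\pi$.
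\end{proof}

By Theorem~\ref{thm:main}, each $\domy(a)$ is nevertheless a strong deformation retract of $\domx(a)$ in this example.

\subsection{Further extensions}

The map $R$ takes over the topological role of the transport map, but it is defined by a limit and has no closed formula. A sampling algorithm like that of \cite{cd} would require a discretization of the flows $\Phi_n$, which we have not studied. It would also be useful to weaken the decay assumption in Definition~\ref{def:kernel}. The Kullback--Leibler cost of \cite{cc26} is a Bregman divergence, and its kernel satisfies \eqref{eq:three} by the calculation above. But that kernel does not tend to zero as its first argument approaches the boundary of the simplex, so Theorem~\ref{thm:main} does not cover it.

\end{document}
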